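\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A short proof of the continuous-time bandit regret bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ying showed that exponential weights has regret at most $\sqrt{2Td\ln k}$ in a continuous-time model of the adversarial linear bandit with $k$ arms in $\R^d$. This note gives a simpler proof for the same algorithm, with the same constant. After a rescaling that the algorithm does not see, the total weight is nonincreasing along every path. Hence no weight exceeds $k$, and the bound follows. The argument covers online linear optimization and the adversarial bandit as well.
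\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An online learner acts before seeing the rewards and is compared with the best fixed action in hindsight. The exponential weights algorithm plays each action with a probability exponential in its estimated past reward.

Ying \cite{ying} modeled these estimates by a differential equation, which is stochastic in the bandit cases, and proved the following regret bounds on $[0,T]$:
\begin{itemize}
\item $\beta^{-1}\ln d$ for online linear optimization with learning rate $\beta$,
\item $\sqrt{2Td\ln d}$ for the adversarial bandit with $d$ arms,
\item $\sqrt{2Td\ln k}$ for the adversarial linear bandit with $k$ arms in $\R^d$.
\end{itemize}
The last bound is the main one. Its proof uses the Legendre duality between entropy and log-sum-exp, the gradient and Hessian of log-sum-exp, the multivariate It\^o formula, and a trace inequality for products of positive semidefinite matrices.

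We replace these tools by It\^o's formula for the exponential of one real process. Applied to each weight and summed, it shows that a suitably scaled total weight cannot increase. Each of the three bounds then reduces to checking one scalar inequality.

{\bf Related work.} The only earlier proof of the main bound that we know is the one in \cite{ying}, which we cite in its arXiv version. Noise-free bounds go back to \cite{sorin,kwon}, and bounded Brownian noise is treated in \cite{bravo}.

The ingredients of our proof come from earlier work. The cancellation in Lemma \ref{lem:main} is the Blackwell condition \cite{blackwell,cl}. Freund \cite{freund} used it for It\^o processes in his analysis of NormalHedge. Harvey, Liaw, and Portella \cite[Section 4]{hlp} stated it for general potentials when the gains have no drift and unit variance. The exponential potential discounted in time appears in \cite{fhpqw}, together with an informal version of the continuous-time calculation. These three papers, all on full information, are the closest in method. The variance estimates are the usual discrete-time ones \cite{auer,bck}. What this note adds is their combination for Ying's bandit equation, where the variance of a single arm is unbounded.

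{\bf Contents.} Section \ref{sec:weight} proves the lemma on the total weight. Sections \ref{sec:olo}, \ref{sec:bandit}, and \ref{sec:linear} apply it to the three problems. The main result, Theorem \ref{thm:linear}, needs only Section \ref{sec:weight}. Section \ref{sec:disc} compares the two proofs and settles two side questions about the model.

\section{Total weight}\label{sec:weight}

Fix $\beta,T>0$ and a set $\A\subset\R^d$ of $k\ge2$ arms. Let $B$ be a standard Brownian motion and let $s$ be an It\^o process in $\R^d$,
\begin{equation}\label{eq:s}
\dd s=r\,\dd t+\sigma\,\dd B,\qquad s(0)=0,\qquad \Sigma\equiv\sigma\sigma^\top .
\end{equation}
Here $r$ and $\sigma$ are progressively measurable, $r$ is bounded, and $\int_0^T\tr\Sigma\,\dd t<\infty$ almost surely, as the definition of the It\^o integral requires. We often omit the argument $t$. The exponential weights distribution and its mean are
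\begin{equation}\label{eq:p}
p_a=\frac{\exp(\beta a^\top s)}{\sum_{b\in\A}\exp(\beta b^\top s)},\qquad m=\sum_{a\in\A}p_a\,a .
\end{equation}
The regret and the estimated regret against an arm $a$ are
\[
R_a=\E\int_0^T(a-m)^\top r\,\dd t,\qquad y_a(t)=\int_0^t(a-m)^\top\dd s .
\]

\begin{lemma}\label{lem:main}
Let $V$ be a constant such that $\sum_a p_a\,a^\top\Sigma a\le V$ at all times, and put $C=\beta^{-1}\ln k+\beta VT/2$. Then for every arm $a$, we have $y_a\le C$ on $[0,T]$ almost surely, and $R_a\le C$.
\end{lemma}

\begin{proof}
Give arm $a$ the weight $w_a=\exp(\beta y_a-\beta^2Vt/2)$, and let $W=\sum_a w_a$. Since $y_a-a^\top s$ is the same for all arms, $w_a=Wp_a$. By It\^o's formula for the exponential,
\[
\dd w_a=Wp_a\Big[\beta(a-m)^\top\dd s+\frac{\beta^2}{2}\big((a-m)^\top\Sigma(a-m)-V\big)\dd t\Big].
\]
Sum over $a$. The $\dd s$ terms cancel because $\sum_a p_a(a-m)=0$, leaving
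\[
\dd W=\frac{\beta^2}{2}\,W\Big(\sum_a p_a\,a^\top\Sigma a-m^\top\Sigma m-V\Big)\dd t\le0 .
\]
Hence $w_a\le W\le W(0)=k$, and taking logarithms gives $y_a\le C$.

Let $\tau_n$ be the first time at which $\int_0^t\tr\Sigma$ reaches $n$, or $T$ if there is none. The $\dd B$ part of $y_a(\tau_n)$ has mean zero, so
\[
\E\int_0^{\tau_n}(a-m)^\top r\,\dd t=\E\,y_a(\tau_n)\le C .
\]
As $n\to\infty$, we have $\tau_n\to T$, and the left side tends to $R_a$ by bounded convergence.
\end{proof}

\section{Online linear optimization}\label{sec:olo}

{\bf Continuous-time problem.} The learner plays a point $x(t)$ of the probability simplex $\Delta^d\subset\R^d$ and sees the whole of a measurable reward $r(t)\in[0,1]^d$. The regret is
\[
R=\max_{x\in\Delta^d}\int_0^T(x-x(t))^\top r(t)\,\dd t .
\]

{\bf Continuous-time algorithm.} Take $\sigma=0$ in \eqref{eq:s}, let $\A$ be the standard basis of $\R^d$, and play $x(t)=p(t)=m(t)$. In \cite{ying}, $x(t)$ is defined as the maximizer of $x^\top s-\beta^{-1}\sum_a x_a\ln x_a$ over $\Delta^d$. This is the same point, since the objective equals a constant minus $\beta^{-1}$ times the relative entropy $\sum_a x_a\ln(x_a/p_a)$.

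{\bf Continuous-time regret bound.} Without noise, the total weight is conserved.

\begin{theorem}[{\cite[Theorem 1]{ying}}]
Every $\beta>0$ gives $R\le\beta^{-1}\ln d$.
\end{theorem}

\begin{proof}
The maximum in $R$ is attained at a vertex, so $R=\max_a y_a(T)$. Apply Lemma \ref{lem:main} with $k=d$ and $V=0$.
\end{proof}

\section{Adversarial bandit}\label{sec:bandit}

{\bf Continuous-time problem.} A measurable reward path $r:[0,T]\to[0,1]^d$ is fixed in advance. The learner draws an arm $a(t)\in\{1,\dots,d\}$ and sees only $r(t)_{a(t)}$. The regret is
\[
R=\max_a\E\int_0^T\big(r(t)_a-r(t)_{a(t)}\big)\dd t .
\]

{\bf Continuous-time algorithm.} Identify the arms with the standard basis. The arm $a(t)$ is drawn from \eqref{eq:p}, so averaging over the draw gives $R=\max_aR_a$. The process $s$ solves \eqref{eq:s} with the covariance of the importance-weighted reward estimate,
\[
\Sigma_{ab}=\frac{r_a^2}{p_a}\,\delta_{ab}-r_ar_b .
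\]

{\bf Continuous-time regret bound.} Only the diagonal of $\Sigma$ has to be examined.

\begin{theorem}[{\cite[Theorem 2]{ying}}]
If $\beta=\sqrt{2\ln d/(Td)}$, then $R\le\sqrt{2Td\ln d}$.
\end{theorem}

\begin{proof}
We have $\sum_a p_a\Sigma_{aa}=\sum_a r_a^2(1-p_a)\le d$. Apply Lemma \ref{lem:main} with $k=V=d$.
\end{proof}

\begin{remark}
The sum is in fact at most $d-1$, so $\beta=\sqrt{2\ln d/(T(d-1))}$ gives the slightly better bound $R\le\sqrt{2T(d-1)\ln d}$.
\end{remark}

\section{Adversarial linear bandit}\label{sec:linear}

{\bf Continuous-time problem.} Now $\A\subset\R^d$ consists of $k$ arms with $\|a\|_1\le1$, and a measurable path $r:[0,T]\to[0,1]^d$ is again fixed in advance. The learner draws $a(t)\in\A$ and sees only $a(t)^\top r(t)$. The regret is
\[
R=\max_{a\in\A}\E\int_0^T(a-a(t))^\top r(t)\,\dd t .
\]

{\bf Continuous-time algorithm.} The arm $a(t)$ is drawn from \eqref{eq:p}, so once more $R=\max_aR_a$. Let $Q=\sum_b p_b\,bb^\top$. As in \cite{ying}, $Q$ is taken to be invertible, which means that $\A$ spans $\R^d$. When arm $b$ is drawn, $r$ is estimated by $\hat r_b=Q^{-1}b\,(b^\top r)$, and $\sum_b p_b\hat r_b=r$. The process $s$ solves \eqref{eq:s} with the covariance of this estimate,
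\[
\Sigma=\sum_{b\in\A}p_b\,\hat r_b\hat r_b^\top-rr^\top .
\]

{\bf Continuous-time regret bound.} The variance $a^\top\Sigma a$ of a rarely played arm can be large, but its average under $p$ is at most $d$.

\begin{theorem}[{\cite[Theorem 3]{ying}}]\label{thm:linear}
If $\beta=\sqrt{2\ln k/(Td)}$, then $R\le\sqrt{2Td\ln k}$.
\end{theorem}

\begin{proof}
Since $|b^\top r|\le1$ for every arm $b$,
\[
a^\top\Sigma a\le\sum_b p_b\,(a^\top Q^{-1}b)^2=a^\top Q^{-1}a .
\]
Therefore $\sum_a p_a\,a^\top\Sigma a\le\tr(Q^{-1}Q)=d$. Lemma \ref{lem:main} with $V=d$ gives
\[
R\le\frac{\ln k}{\beta}+\frac{\beta Td}{2}=\sqrt{2Td\ln k}.\qedhere
\]
\end{proof}

\begin{remark}
The proof applies to every solution of \eqref{eq:s}, for any choice of the square root $\sigma$. It also applies unchanged when $r$ is a progressively measurable process that reacts to the past of $s$.
\end{remark}

\section{Discussions}\label{sec:disc}

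The proofs above are complete and do not use this section.

{\bf Comparison.} Our proof and that of \cite{ying} bound the same process $y_a$, and both obtain the factor $d$ from $\tr(Q^{-1}Q)$. They differ in the function that is differentiated. Log-sum-exp couples the arms, so its It\^o correction is the trace of a product of two full matrices, and \cite{ying} returns from it to the regret by duality. Each term of $W$ is a function of one scalar process. No cross variation between arms occurs, and the return to the regret is the inequality $w_a\le W$.

{\bf The role of stopping.} The bandit proofs in \cite{ying} begin by identifying $R_a$ with $\E\,y_a(T)$. This identity can fail, which is why Lemma \ref{lem:main} uses the times $\tau_n$. The same stopping also completes the argument of \cite{ying}.

For an example, take $d=2$ and $r\equiv(1,0)^\top$ in Section \ref{sec:bandit}, with any $\beta,T>0$. Then $s_2\equiv0$ and
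\[
\dd s_1=\dd t+e^{-\beta s_1/2}\,\dd B
\]
for a scalar Brownian motion $B$. The coefficients are locally Lipschitz, so the law of the solution is unique. We construct it from a classical strict local martingale, the logarithm of the modulus of planar Brownian motion (see \cite{ry}). Let $Z$ be a planar Brownian motion and set
\[
N(t)=\frac\beta2\int_0^te^{-\beta u/2}\,\dd Z(u),\qquad U=(1,0)^\top+N,\qquad s_1=t+\frac2\beta\ln|U| .
\]
The process $U$ is a time-changed planar Brownian motion, so it avoids the origin. Since $\ln|\cdot|$ is harmonic away from the origin, $\dd\ln|U|=U^\top\dd U/|U|^2$. Thus $s_1$ solves the equation with $\dd B=U^\top\dd Z/|U|$.

The Gaussian vector $N(T)$ is rotation invariant, and the average of $\ln|\cdot|$ over the circle of radius $\rho$ about $(1,0)^\top$ is $\ln\max(1,\rho)$. Hence
\[
\E\,s_1(T)-T=\frac2\beta\,\E\ln\max(1,|N(T)|)>0 .
\]
On the other hand, the noise in $\int m^\top\dd s=\int p_1\,\dd s_1$ has variance rate $p_1(1-p_1)\le1$, so it has mean zero. It follows that $\E\,y_1(T)-R_1=\E\,s_1(T)-T>0$.

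{\bf Existence of the process.} The bandit theorems, here as in \cite{ying}, concern a solution of \eqref{eq:s} on $[0,T]$. Although $\Sigma$ is unbounded, Lemma \ref{lem:main} shows that one exists. It is enough to consider Section \ref{sec:linear}, since Section \ref{sec:bandit} is the case of the standard basis.

Let $\sigma$ be the $d\times k$ matrix with columns $\sqrt{p_b}\,(\hat r_b-r)$. Then $\sigma\sigma^\top=\Sigma$, and $\sigma$ is locally bounded and locally Lipschitz in $s$, uniformly in $t$. An equation with such coefficients has a unique strong solution up to the time at which $|s|$ explodes. Let $\theta_n$ be the first time at which $|s|=n$, or $T$ if there is none.

Lemma \ref{lem:main}, applied with $V=d$ to the process stopped at $\theta_n$, gives $y_a(\theta_n)\le C$. Also $\E\,y_a(\theta_n)\ge-2T$, because $\sigma$ is bounded up to $\theta_n$ and $|(a-m)^\top r|\le2$. So $\E|y_a(\theta_n)|\le2C+2T$. Next, $a^\top s=y_a+\int m^\top\dd s$, where $|m^\top r|\le1$ and $m^\top\Sigma m\le\sum_a p_a\,a^\top\Sigma a\le d$. By the It\^o isometry,
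\[
\E\,|a^\top s(\theta_n)|\le2C+3T+\sqrt{Td}\qquad\text{for all }a\in\A .
\]
As $\A$ spans $\R^d$, $\E|s(\theta_n)|$ is bounded in $n$. The probability that $|s|$ reaches $n$ by time $T$ is therefore $O(1/n)$, and there is no explosion.

\end{document}
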